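\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,fullpage}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title{The Cost of Differential Privacy for Every Convex Piecewise Affine
Problem with Bounded Private Offsets,\\ at Fixed Accuracy and up to Logarithmic Factors}
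\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies private minimization of a maximum of $m$ affine functions
over a compact convex set. The slopes are public and arbitrary, and the offsets
depend on the average of user records drawn from a finite subset of $[0,1]^m$.
We attach to every such problem an integer $\kappa$, defined by sampling its
Lagrange multipliers. The number of users needed for suboptimality $\alpha$ is
of order $\kappa/\epsilon$ under $\epsilon$-differential privacy and
$\sqrt{\kappa}/\epsilon$ under $(\epsilon,\delta)$-differential privacy. This
holds up to a constant factor in $\alpha$ and factors polynomial in $1/\alpha$,
$\log m$ and $\log(1/\delta)$, provided that $\epsilon\le1$,
$\delta\le\epsilon\alpha/\sqrt m$, and there are at least $2\log(2m)/\alpha^2$
users. Both rates are attained by one method, which sees the data only through
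private subgradients and, for explicitly given polytopes, solves polynomially
many linear programs. Within these factors, no mechanism does better on any
problem in the class.
\end{abstract}

\section{Introduction}

Operators of power, traffic and communication networks make decisions by
solving optimization problems whose parameters are aggregated from their users.
The decisions are observable, so they can disclose the data behind them.
Differential privacy~\cite{DMNS} limits this disclosure at some loss of
optimality. The loss shrinks as the population grows, and an operator needs to
know how many users are enough for the particular problem at hand, and which
mechanism to run.

Han, Topcu and Pappas~\cite{HTP} studied this trade-off for convex piecewise
affine objectives with private offsets. They compared four mechanisms and found
in simulations that the best was a subgradient method in which each subgradient
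is selected by the exponential mechanism. Their analysis gives upper bounds
only, and they left open why private subgradients work so well. Hsu et
al.~\cite{HRRU} treated the closely related case of linear programs with a
private right-hand side, and Haris et al.~\cite{HCL} recently accelerated that
algorithm. These guarantees are stated in terms of worst-case parameters such as
dimension, diameter and width, and they do not say whether a given problem
admits a much better mechanism. Other recent work~\cite{ENNV,CZ} concerns a
different model, in which each user contributes an entire constraint.

Much more is known about releasing linear queries. There, nearly optimal
mechanisms exist for each individual set of queries~\cite{HT,NTZ}, and at fixed
accuracy the cost of privacy is described by packing numbers and the
Vapnik--Chervonenkis (VC) dimension~\cite{BLR,BUV,Vad,BBNS}. This theory uses
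the fact that a good answer is close to the true answer in a norm.
Optimization does not share this property. One decision can be nearly optimal
for databases that are far apart, and solving a problem can be exponentially
cheaper than releasing its data.

Our major result extends this problem-by-problem theory to convex piecewise
affine optimization with arbitrary slopes, an arbitrary compact convex feasible
set, and an arbitrary finite universe of records in $[0,1]^m$. We define a
\emph{sampling dimension} $\kappa$ and show that the number of users needed for
expected suboptimality $\alpha$ is
\[
\kappa/\epsilon\quad\text{under $\epsilon$-differential privacy},\qquad
\sqrt{\kappa}/\epsilon\quad\text{under $(\epsilon,\delta)$-differential privacy}.
\]
Here we ignore a constant factor in $\alpha$ and factors polynomial in
$1/\alpha$, $\log m$ and $\log(1/\delta)$. We assume $\epsilon\le1$, and the
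lower bounds assume $\delta\le\epsilon\alpha/\sqrt m$ and at least
$2\log(2m)/\alpha^2$ users (Theorem~\ref{thm:main}). The ignored factors do not
involve the number of variables, the size of the slopes, the diameter of the
feasible set, or the size of the universe. We do not determine the exact
dependence on $\alpha$.

Three consequences follow, within the same factors and under the same
assumptions. First, the private subgradients of~\cite{HTP} are a universal way
to access the data: on every problem, a method that uses nothing else matches
the best mechanism. Second, for explicitly given polytopes, unlimited
computation gives no advantage over solving polynomially many linear programs.
Third, allowing $\delta>0$ gives a quadratic saving on every problem, and never
more. The last statement depends on convexity, since for a nonconvex feasible
set the saving can be exponential.

Our mechanisms follow the boosting scheme of Dwork, Rothblum and
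Vadhan~\cite{DRV} and of Gaboardi et al.~\cite{DQ}, which repeatedly samples
constraints and fits a solution to the sample. Those analyses need the fitted
solution to generalize from the sample, and this can fail here even when
$\kappa$ is small. We replace the fitting step by a procedure that mixes the
private sample with synthetic constraints and predicts each offset separately.
The lower bound for $\delta>0$ uses the fingerprinting distribution of
Tardos~\cite{Tar}, which Bun, Ullman and Vadhan~\cite{BUV} brought to privacy.
The new element is the choice of records. Each user holds the record that best
fits a random subsample of the constraints, and convexity forces an accurate
solution to retain a trace of these subsamples.

\section{Problem statement}

\subsection{Differential privacy}

A database is a list $D=(z^1,\dots,z^n)$ of records, one for each user. Two
databases are \emph{adjacent} if they differ in at most one record.

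\begin{defn}[Differential privacy~\cite{DMNS,DR}]
A randomized mechanism $M$ is $(\epsilon,\delta)$-differentially private if
\[
\PP(M(D)\in\mathcal R)\le e^{\epsilon}\,\PP(M(D')\in\mathcal R)+\delta
\]
for all adjacent $D,D'$ and all measurable $\mathcal R$. When $\delta=0$, it is
called $\epsilon$-differentially private.
\end{defn}

Throughout, $0<\epsilon\le1$, $0<\alpha\le1/2$, $m\ge2$, and logarithms are
natural.

\subsection{Problem statement}

A problem is specified by slopes $a_1,\dots,a_m\in\R^d$, a vector $c\in\R^m$, a
nonempty compact convex set $\cP\subset\R^d$, and a nonempty finite universe of
records $\cZ\subset[0,1]^m$. All of these are public. We write $\cC$ for the
convex hull of $\cZ$. For $z\in\R^m$, define
\begin{equation}\label{eq:f}
f(x,z)=\max_{i=1,\dots,m}\{a_i^Tx+c_i+z_i\},\qquad v(z)=\min_{x\in\cP}f(x,z).
\end{equation}
Given $D\in\cZ^n$ with average $\bar z=\frac1n\sum_r z^r$, the task is to
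minimize $f(\cdot,\bar z)$ over $\cP$. A mechanism $M$ with outputs in $\cP$ is
\emph{$\alpha$-accurate} if
\[
\E f(M(D),\bar z)-v(\bar z)\le\alpha\qquad\text{for every }D\in\cZ^n .
\]

\begin{problem}\label{prob}
For each problem of the form~\eqref{eq:f}, determine how large $n$ must be for
an $\alpha$-accurate, $(\epsilon,\delta)$-differentially private mechanism to
exist. Find one mechanism that comes close to this number on every problem.
\end{problem}

\begin{rem}
In~\cite{HTP} the database is the offset vector $b=c+\bar z$ itself, and $b,b'$
are adjacent if $\norm{b-b'}_\infty\le b_{\max}$. Our results apply to that
model when $b$ lies in a known box $c+[0,1]^m$, by taking $\cZ=\{0,1\}^m$ and
$b_{\max}=1/n$. Indeed, our mechanisms depend only on $\bar z$, are accurate for
every $\bar z\in\cC$, and are private under that adjacency relation. Our lower
bounds hold even for mechanisms that see the individual records.
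\end{rem}

The function $v$ is convex, because $f$ is jointly convex and $\cP$ is convex.
Both $v$ and $f(x,\cdot)$ are nondecreasing and $1$-Lipschitz in the
$\ell_\infty$-norm. Adding a constant to all $c_i$ does not change the problem,
so in the proofs we assume $v(0)=0$. Define the \emph{normalized offsets}
\[
u(z)=z-v(z)\mathbf 1 .
\]
Each $u_i$ is concave, and $f(x,u(z))=f(x,z)-v(z)$ is the suboptimality of $x$.
For $z\in\cC$, the entries of $u(z)$ lie in $[-1,1]$ and differ from one another
by at most $1$.

\subsection{The sampling dimension of a piecewise affine problem}

For a probability vector $p\in\R^m$, let
\[
h(p)=\min_{x\in\cP}\sum_{i=1}^m p_i(a_i^Tx+c_i).
\]
Weak duality states that $h(p)+p^Tz\le v(z)$ for all $z$. We measure how badly
this inequality can fail when the multipliers on the data are replaced by a
sample. Write $\hat p_k$ for the empirical distribution of $k$ independent draws
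from $p$.

\begin{defn}[Sampling dimension]
For an integer $k\ge1$, let
\begin{equation}\label{eq:J}
J(k)=\sup_p\ \E\max_{z\in\cC}\big\{h(p)+\hat p_k^Tz-v(z)\big\}
=\sup_p\Big\{h(p)+\E\max_{z\in\cC}\hat p_k^Tu(z)\Big\}.
\end{equation}
The sampling dimension at scale $\gamma>0$ is
$\kappa(\gamma)=\min\{k\ge1\colon J(k)\le\gamma\}$.
\end{defn}

The expression maximized in~\eqref{eq:J} is the sampling error
$(\hat p_k-p)^Tz$ minus the duality gap of $p$ at $z$. A database therefore
contributes only if $p$ is close to dual optimal for it. The quantity $J$ is
related to offset complexities in statistics~\cite{LRS} and to the bias of
sample average approximation~\cite{MMW}.

\begin{lem}\label{lem:J}
The function $J$ is nonincreasing, and $J(k)\le\sqrt{m/k}$.
\end{lem}
\begin{proof}
The map $q\mapsto\max_{z\in\cC}q^Tu(z)$ is convex, and $\hat p_{k+1}$ is the
average of its $k+1$ leave-one-out versions. Jensen's inequality gives the first
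claim. By weak duality, $J(k)\le\sup_p\E\max_{z\in\cC}(\hat p_k-p)^Tz$, and the
expectation is at most
$\E\norm{\hat p_k-p}_1\le\sum_i\sqrt{p_i/k}\le\sqrt{m/k}$.
\end{proof}

\begin{example}[Query release]
Let each $z\in\cZ\subset\{0,1\}^m$ list a user's answers to a family of queries
closed under negation. Take $\cP=\cC$ and
$f(x,z)=\max_i(z_i-x_i)$, which equals $\norm{z-x}_\infty$ on $\cC\times\cC$.
Let $V\ge1$ be the largest number of queries on which all answer patterns occur.
The VC inequality gives $J(k)=O(\sqrt{V/k})$. Conversely, let $p$ be uniform on
$V$ such queries and their negations, so that $h(p)=-1/2$. Some record answers
$1$ to every sampled query whose negation was not sampled, so $J(k)\ge1/4$ for
$k\le V/2$. Hence $\kappa(\gamma)=\Theta(V)$ for fixed $\gamma<1/4$, in
agreement with the known theory.
\end{example}

\begin{example}[Resource allocation]\label{ex:sites}
Partition $m$ services among sites $G_1,\dots,G_s$. Capacity installed at a site
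is available to each of its services, and the total capacity is an integer $B$
with $1\le B\le s/2$. We minimize the largest shortfall:
\[
f(x,z)=\max_i(z_i-x_i),\qquad
\cP=\Big\{x\in[0,1]^m\colon\sum_{j=1}^s\max_{i\in G_j}x_i\le B\Big\},\qquad
\cZ=\{0,1\}^m .
\]
Let $\sigma(p)$ be the sum of the $B$ largest site masses $p(G_j)$. Then
$h(p)=-\sigma(p)$. Since $u(z)$ is entrywise at most an optimal $x$, we have
$\hat p_k^Tu(z)\le\sigma(\hat p_k)$, and the Cauchy--Schwarz inequality gives
$J(k)\le\sqrt{B/k}$. Conversely, let $p$ be uniform on $2B$ services at distinct
sites, and let $z$ indicate the sampled services. This gives $J(k)\ge1/2$ for
$k\le B$. Thus
$B<\kappa(\gamma)\le\lceil B/\gamma^2\rceil$ for $\gamma<1/2$, although the
number of variables and the VC dimension of the data both equal $m$.
\end{example}

\section{Useful tools in differential privacy}

This section collects the standard facts that we use. The first two can be found
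in~\cite{DR}.

\begin{thm}[Exponential mechanism~\cite{MT}]\label{thm:exp}
Suppose each score $s_i(D)$ changes by at most $\Delta$ between adjacent
databases, and let $\eta>0$. Drawing $i$ with probability proportional to
$\exp(\eta s_i(D))$ is $2\eta\Delta$-differentially private.
\end{thm}

\begin{thm}[Composition~\cite{DRV}]\label{thm:comp}
Suppose a mechanism accesses the database only through at most $Q$ adaptively
chosen $\epsilon_0$-differentially private mechanisms. Then it is
$Q\epsilon_0$-differentially private. For every $\delta\in(0,1)$ it is also
$(\epsilon',\delta)$-differentially private, where
$\epsilon'=\epsilon_0\sqrt{2Q\log(1/\delta)}+Q\epsilon_0(e^{\epsilon_0}-1)$.
\end{thm}

In particular, $\epsilon'\le\epsilon$ if $\delta\le1/e$ and
$\epsilon_0\le\epsilon/\sqrt{8Q\log(1/\delta)}$.

We also use Hoeffding's lemma: a random variable $Y$ with values in an interval
of length $L$ satisfies $\log\E e^{\lambda Y}\le\lambda\E Y+\lambda^2L^2/8$. It
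gives the usual guarantee for multiplicative weights~\cite{FS}, which we need in
a one-sided form. From now on, set
\[
\eta=\alpha/3,\qquad T=\lceil6\log m/\alpha^2\rceil\le7\log m/\alpha^2 .
\]

\begin{lem}\label{lem:mw}
For $t=1,\dots,T$, let $g_t\le\bar g_t$ be vectors in $\R^m$, where the entries
of each $\bar g_t$ lie in an interval of length $3$. Let $w_t$ be the
probability vector with $w_{t,i}\propto\exp(\eta\sum_{r<t}g_{r,i})$. Then
\[
\max_i\frac1T\sum_{t=1}^Tg_{t,i}\le\frac1T\sum_{t=1}^Tw_t^T\bar g_t+\alpha .
\]
\end{lem}
\begin{proof}
Let $\Phi_t=\log\sum_i\exp(\eta\sum_{r\le t}g_{r,i})$. Then $\Phi_0=\log m$ and
\[
\Phi_t-\Phi_{t-1}=\log\sum_iw_{t,i}e^{\eta g_{t,i}}\le\eta\,w_t^T\bar g_t+9\eta^2/8 .
\]
Sum over $t$, and use $\Phi_T\ge\eta\max_i\sum_tg_{t,i}$ together with
$\log m/(\eta T)+9\eta/8\le\alpha$.
\end{proof}

\section{Privacy-preserving mechanisms}

We first give a procedure that turns sampled indices into a solution. Two ways
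of supplying the indices then give two mechanisms. The first has the better
bound, and the second uses only private subgradients.

\subsection{Recovering a solution from sampled indices}

The affine functions can vary arbitrarily much over $\cP$. To keep this
variation out of the bounds, we clip them:
\begin{equation}\label{eq:ell}
\ell_i(x)=\max\{a_i^Tx+c_i,\ f(x,0)-1\}.
\end{equation}
The entries of $\ell(x)$ lie in $[f(x,0)-1,f(x,0)]$. Clipping can increase the
dual function $h$, but the next lemma shows that it does not increase $J$.

\begin{lem}\label{lem:clip}
For every probability vector $p$ and every $k\ge1$,
\[
\min_{x\in\cP}p^T\ell(x)+\E\max_{z\in\cC}\hat p_k^Tu(z)\le J(k).
\]
\end{lem}
\begin{proof}
We have $\ell_i(x)=\max_j\{a_j^Tx+c_j-\mathbb I(j\ne i)\}$. Hence $p^T\ell(x)$ is
the maximum of $\E[a_{I'}^Tx+c_{I'}]-\PP(I\ne I')$ over all joint laws of
indices $(I,I')$ with $I\sim p$. By the minimax theorem, one such law satisfies
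\[
\min_{x\in\cP}p^T\ell(x)=h(q)-\PP(I\ne I'),
\]
where $q$ is the law of $I'$. For all $z\in\cC$ we have
$u_I(z)\le u_{I'}(z)+\mathbb I(I\ne I')$. Drawing $k$ independent copies of
$(I,I')$ therefore gives
\[
\E\max_{z\in\cC}\hat p_k^Tu(z)\le\E\max_{z\in\cC}\hat q_k^Tu(z)+\PP(I\ne I').
\]
Add the two displays and apply~\eqref{eq:J} to $q$.
\end{proof}

For each finite multiset $S$ of indices, including the empty one, fix
\begin{equation}\label{eq:zeta}
\zeta(S)\in\arg\max_{z\in\cC}\sum_{j\in S}u_j(z),
\end{equation}
with ties broken by a rule that depends only on the multiset. This is the data
vector that best fits $S$. We write $S+i$ for $S$ with one more copy of $i$.

The vector $\zeta(S)$ need not say anything about indices outside $S$. In
Example~\ref{ex:sites}, it may put demand only on the sampled services and
ignore the other services at the same sites. Algorithm~\ref{alg} instead
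predicts the $i$th normalized offset by $u_i(\zeta(S+i))$, in the spirit of
transductive and conformal prediction~\cite{HLW,VGS}. By symmetry, these
predictions are large enough on a fresh sample. However, they come from $m$
different data vectors, and there may be no decision that accommodates all of
them. The synthetic indices correct this. They are drawn where the earlier
predictions were hardest to accommodate, and they are too few to disturb the fit
to the real indices by much.

\begin{algorithm}[tbph]
\textbf{Input:} an integer $k\ge1$ and a source of random indices. Set
$N=\lceil2k/\alpha\rceil$.
\begin{enumerate}
\item For $s=1,\dots,T$:
\begin{enumerate}
\item Let $w_s$ be the probability vector with
$w_{s,i}\propto\exp\big(\eta\sum_{r<s}(\ell_i(y_r)+\theta_{r,i})\big)$, and
compute $y_s\in\arg\min_{x\in\cP}w_s^T\ell(x)$.
\item Form a multiset $S$ from $N-1$ \emph{real} indices supplied by the source
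and $k-1$ \emph{synthetic} indices drawn independently from $w_s$.
\item For $i=1,\dots,m$, set $\theta_{s,i}=u_i(\zeta(S+i))$.
\end{enumerate}
\item Output $\bar\theta=\frac1T\sum_s\theta_s$ and
$\tilde x\in\arg\min_{x\in\cP}f(x,\bar\theta)$.
\end{enumerate}
\caption{Recovering a solution from sampled indices.\label{alg}}
\end{algorithm}

\begin{lem}\label{lem:main}
Fix $\bar z\in\cC$. Suppose that, given the earlier rounds, the real indices in
round $s$ are independent draws from a distribution $p_s$, which may depend on
$\bar z$ and on those rounds. Then Algorithm~\ref{alg} satisfies
\begin{enumerate}
\item[(a)] $\E\,v(\bar\theta)\le J(k)+\alpha$;
\item[(b)] $\E\,p_s^T(u(\bar z)-\theta_s)\le\alpha$ for every $s$.
\end{enumerate}
\end{lem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{The exponential mechanism acting on the predictions}

The mechanism $M_E$ runs Algorithm~\ref{alg} once, with
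\begin{equation}\label{eq:ps}
p_{s,i}\propto\exp\Big(\eta\sum_{r<s}(\bar z_i-\theta_{r,i})\Big),
\end{equation}
and outputs $\tilde x$. It thus samples the offsets that have been
underestimated so far. Define
\begin{equation}\label{eq:n}
n_\delta(k)=
\begin{cases}
\dfrac{56\,k\log^2m}{\alpha^4\epsilon},&\delta=0,\\[3mm]
\dfrac{43\sqrt{k\log(1/\delta)}\,\log^{3/2}m}{\alpha^{5/2}\epsilon},&0<\delta\le1/e.
\end{cases}
\end{equation}

\begin{thm}\label{thm:ME}
The mechanism $M_E$ is $(J(k)+3\alpha)$-accurate. It is
$(\epsilon,\delta)$-differentially private if $0\le\delta\le1/e$ and
$n\ge n_\delta(k)$.
\end{thm}
\begin{proof}
Write $u=u(\bar z)$. Since $f(\tilde x,\bar\theta)=v(\bar\theta)$, the
suboptimality satisfies
\[
f(\tilde x,u)\le v(\bar\theta)+\max_i(u_i-\bar\theta_i).
\]
Replacing $\bar z$ by $u$ in~\eqref{eq:ps} does not change $p_s$. Hence
Lemma~\ref{lem:mw}, with $g_s=\bar g_s=u-\theta_s$, bounds the maximum by
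$\frac1T\sum_sp_s^T(u-\theta_s)+\alpha$. Taking expectations and applying
Lemma~\ref{lem:main} proves accuracy.

The database is accessed only when a real index is drawn. Given all earlier
indices, the score in~\eqref{eq:ps} changes by at most $(T-1)/n$ between
adjacent databases. By Theorem~\ref{thm:exp}, each draw is
$\epsilon_0$-differentially private with $\epsilon_0=4\log m/(\alpha n)$. There
are $T(N-1)\le14k\log m/\alpha^3$ draws, so Theorem~\ref{thm:comp} gives the
privacy claim.
\end{proof}

\subsection{Private subgradient method}

Following~\cite{HTP}, a \emph{private subgradient} at $x\in\cP$ with parameter
$\lambda\ge0$ is an index $i$, together with its slope $a_i$, drawn with
probability proportional to $\exp(\lambda(a_i^Tx+c_i+\bar z_i))$.

The mechanism $M_G$ runs Algorithm~\ref{alg} $T$ times. Let
$(\bar\theta^{(t)},x^{(t)})$ be the output of run $t$. Throughout run $t$, the
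real indices are drawn from the distribution
\begin{equation}\label{eq:qt}
q_{t,i}\propto\exp\Big(\eta\sum_{r<t}(a_i^Tx^{(r)}+c_i+\bar z_i)\Big).
\end{equation}
These are private subgradients at the average of the earlier iterates, with
$\lambda=\eta(t-1)$, and for $t=1$ they are uniform. The output is
$\bar x=\frac1T\sum_tx^{(t)}$.

\begin{thm}\label{thm:MG}
The mechanism $M_G$ is $(J(k)+3\alpha)$-accurate. It is
$\epsilon$-differentially private if $n\ge T\,n_0(k)$. It is
$(\epsilon,\delta)$-differentially private if $0<\delta\le1/e$ and
$n\ge\sqrt T\,n_\delta(k)$.
\end{thm}
\begin{proof}
With $u=u(\bar z)$, define
\[
g_{t,i}=a_i^Tx^{(t)}+c_i+u_i,\qquad
\bar g_{t,i}=v(\bar\theta^{(t)})+u_i-\bar\theta^{(t)}_i .
\]
Then $g_t\le\bar g_t$, because $f(x^{(t)},\bar\theta^{(t)})=v(\bar\theta^{(t)})$.
The entries of $\bar g_t$ lie in an interval of length $3$, and the weights in
Lemma~\ref{lem:mw} are the vectors $q_t$. Therefore
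$f(\bar x,u)\le\frac1T\sum_tq_t^T\bar g_t+\alpha$. Lemma~\ref{lem:main}, applied
conditionally on the earlier runs, gives $\E\,q_t^T\bar g_t\le J(k)+2\alpha$.
Privacy follows as in Theorem~\ref{thm:ME}, with the same $\epsilon_0$ and $T$
times as many draws.
\end{proof}

\begin{rem}\label{rem:lp}
Suppose $\cP$ and $\cC$ are polytopes given by inequalities or by vertices. Then
every optimization in Algorithm~\ref{alg} is a linear program of polynomial
size. For instance, \eqref{eq:zeta} maximizes $\sum_{j\in S}z_j-|S|\tau$ over
$x\in\cP$, $z\in\cC$ and $\tau\ge f(x,z)$. The mechanism $M_E$ solves $T(m+1)+1$
linear programs and draws $O(kT/\alpha)$ indices from explicit distributions.
The mechanism $M_G$ does $T$ times as much work.
\end{rem}

\section{Optimality of the mechanisms}

\subsection{Lower bounds}

We now show that any accurate private mechanism forces $J$ to be small. It is
convenient to allow records in $\cC$ and to restrict the outputs.

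\begin{lem}\label{lem:reduce}
Suppose $n\ge2\log(2m)/\alpha^2$ and some $(\epsilon,\delta)$-differentially
private mechanism on $\cZ^n$ is $\alpha$-accurate. Then there is an
$(\epsilon,\delta)$-differentially private, $2\alpha$-accurate mechanism $M'$ on
$\cC^n$ whose output $X$ always satisfies
\begin{equation}\label{eq:props}
\ell(X)\in[-1,1]^m,\qquad p^T\ell(X)\ge h(p),\qquad
\ell_i(X)+u_i(\bar z)\le f(X,\bar z)-v(\bar z)
\end{equation}
for every probability vector $p$ and every index $i$.
\end{lem}
\begin{proof}
Replace each record $z\in\cC$, independently, by a random element of $\cZ$ with
mean $z$, and run the given mechanism. This preserves privacy, since the
replacements of the unchanged records can be coupled to be equal. By Hoeffding's
lemma, the average moves by at most $\sqrt{\log(2m)/(2n)}\le\alpha/2$ in
expected $\ell_\infty$-norm. Suboptimality is $2$-Lipschitz in the average, so
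the new mechanism is $2\alpha$-accurate.

If its output has $f(X,0)>1$, replace it by a fixed minimizer $x_0$ of
$f(\cdot,0)$. This only helps, because $f(x_0,\bar z)\le1<f(X,\bar z)$. Now
$0\le f(X,0)\le1$, which gives the first property. The second follows from
$\ell_i(X)\ge a_i^TX+c_i$. The third holds because both $a_i^TX+c_i+\bar z_i$ and
$f(X,0)-1+\bar z_i$ are at most $f(X,\bar z)$.
\end{proof}

The bound for $\delta=0$ rests on group privacy, as do the packing arguments
of~\cite{HT}.

\begin{thm}\label{thm:pure}
If $n\ge2\log(2m)/\alpha^2$ and some $\epsilon$-differentially private mechanism
on $\cZ^n$ is $\alpha$-accurate, then for every $k\ge1$,
\[
J(k)\le2\alpha+\sqrt{2\epsilon n/k}.
\]
\end{thm}
\begin{proof}
Fix $p$. Draw a multiset $S$ of $k$ independent indices from $p$, and let $X$ be
the output of $M'$ on $n$ copies of $\zeta(S)$. Put $W=(p-\hat p_k)^T\ell(X)$.
By~\eqref{eq:props},
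\[
h(p)+\E\,\hat p_k^Tu(\zeta(S))\le\E\,p^T\ell(X)+2\alpha-\E\,\hat p_k^T\ell(X)=2\alpha+\E W .
\]
Let $\nu$ be the output law of $M'$ on a fixed database. Changing the $n$
records one at a time shows that the law of $X$ given $S$ is at most
$e^{\epsilon n}\nu$. By Jensen's inequality and Hoeffding's lemma, for
$\lambda>0$,
\[
e^{\lambda\E W}\le e^{\epsilon n}\int\E\,e^{\lambda(p-\hat p_k)^T\ell(x)}\,\nu(dx)
\le e^{\epsilon n+\lambda^2/(2k)} .
\]
The choice $\lambda=\sqrt{2k\epsilon n}$ gives $\E W\le\sqrt{2\epsilon n/k}$.
\end{proof}

\begin{thm}\label{thm:approx}
If $n\ge2\log(2m)/\alpha^2$ and some $(\epsilon,\delta)$-differentially private
mechanism on $\cZ^n$ is $\alpha$-accurate, then for every $k\ge1$,
\[
J(k)\le2\alpha+4\epsilon n/\sqrt k+7\delta n .
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

\subsection{Results and discussions}

Combining the upper and lower bounds gives our answer to Problem~\ref{prob}.

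\begin{thm}\label{thm:main}
Consider any problem of the form~\eqref{eq:f}, with $m\ge2$, $\cP$ compact and
convex, and $\cZ\subset[0,1]^m$ finite. Let $0<\epsilon\le1$, $0<\alpha\le1/2$
and $0\le\delta\le\epsilon\alpha/\sqrt m$.
\begin{enumerate}
\item[(a)] A $4\alpha$-accurate, $(\epsilon,\delta)$-differentially private
mechanism exists if
\[
n\ge\frac{56\log^2m}{\alpha^4}\cdot\frac{\kappa(\alpha)}{\epsilon}\quad(\delta=0),\qquad
n\ge\frac{43\log^{3/2}m\,\sqrt{\log(1/\delta)}}{\alpha^{5/2}}\cdot
\frac{\sqrt{\kappa(\alpha)}}{\epsilon}\quad(\delta>0).
\]
\item[(b)] If $n\ge2\log(2m)/\alpha^2$ and an $\alpha$-accurate,
$(\epsilon,\delta)$-differentially private mechanism exists, then
\[
n\ge\frac{\alpha^2}{2}\cdot\frac{\kappa(3\alpha)-1}{\epsilon}\quad(\delta=0),\qquad
n\ge\frac{\alpha}{8}\cdot\frac{\sqrt{\kappa(3\alpha)-1}}{\epsilon}\quad(\delta>0).
\]
\end{enumerate}
\end{thm}
\begin{proof}
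The assumptions imply $\delta\le1/e$, so part (a) is Theorem~\ref{thm:ME} with
$k=\kappa(\alpha)$.

For part (b), let $k=\kappa(3\alpha)-1$. We may assume $k\ge1$, and then
$J(k)>3\alpha$. When $\delta=0$, Theorem~\ref{thm:pure} gives
$2\epsilon n/k>\alpha^2$. When $\delta>0$, suppose that
$n<\alpha\sqrt k/(8\epsilon)$. Lemma~\ref{lem:J} gives $3\alpha<\sqrt{m/k}$, so
$n<\sqrt m/(24\epsilon)$ and $7\delta n<\alpha/2$. Also
$4\epsilon n/\sqrt k<\alpha/2$. Theorem~\ref{thm:approx} then gives
$J(k)<3\alpha$, a contradiction.
\end{proof}

The mechanisms do not need to know $\kappa$. Since $J$ is nonincreasing, it
suffices to run them with the largest $k$ that the privacy condition allows, and
this choice depends only on $n,m,\alpha,\epsilon$ and $\delta$. We use it in the
next statement.

\begin{cor}\label{cor}
Let $\delta,\delta_*\in[0,\epsilon\alpha/\sqrt m]$. Suppose that, on a given
problem, some $(\epsilon,\delta_*)$-differentially private mechanism is
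$\alpha$-accurate with $n_*\ge2\log(2m)/\alpha^2$ users. Then $M_E$ is
$(\epsilon,\delta)$-differentially private and $6\alpha$-accurate on that
problem whenever $\epsilon n$ is at least the corresponding entry below:
\[
\begin{array}{c|cc}
&\delta_*=0&\delta_*>0\\\hline
\delta=0&\Lambda_0\,(1+\epsilon n_*)&\Lambda_0\,(1+\epsilon n_*)^2\\[1mm]
\delta>0&\Lambda_\delta\sqrt{1+\epsilon n_*}&\Lambda_\delta\,(1+\epsilon n_*)
\end{array}
\]
Here $\Lambda_0=C\alpha^{-6}\log^2m$ and
$\Lambda_\delta=C\alpha^{-7/2}\log^{3/2}m\,\sqrt{\log(1/\delta)}$, with $C$ an
absolute constant. The same holds for $M_G$, with $T\Lambda_0$ and
$\sqrt T\Lambda_\delta$ in place of $\Lambda_0$ and $\Lambda_\delta$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}(b), $\kappa(3\alpha)\le2(1+\epsilon n_*)/\alpha^2$ if
$\delta_*=0$, and $\kappa(3\alpha)\le64(1+\epsilon n_*)^2/\alpha^2$ if
$\delta_*>0$. By~\eqref{eq:n}, the stated values of $n$ allow
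$k\ge\kappa(3\alpha)$. Apply Theorems~\ref{thm:ME} and~\ref{thm:MG}.
\end{proof}

The diagonal entries say that $M_G$ competes with every mechanism, including
those designed for the one problem at hand with unlimited computation. This
gives a precise sense in which private subgradients suffice, as the simulations
in~\cite{HTP} suggest. The statement concerns how the data are accessed. Our
update rule differs from the fixed step along the sampled slope used there, and
we make no optimality claim for that rule.

The off-diagonal entries give the quadratic relation between the two privacy
notions. It fails without convexity, even for the objective of
Example~\ref{ex:sites}.

\begin{prop}\label{prop:nonconvex}
Let $m$ be even, $\cZ=\{0,1\}^m$ and $f(x,z)=\max_i(z_i-x_i)$. There is a finite
feasible set $\cP\subset\{0,1\}^m$ with the following properties. For
$0<\delta<1$, there is an $\alpha$-accurate, $(\epsilon,\delta)$-differentially
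private mechanism whenever $n\ge C\log(m/\delta)/(\alpha\epsilon)$, with $C$ an
absolute constant. Every $\frac12$-accurate, $\epsilon$-differentially private
mechanism needs $n\ge(m/2-1)(\log2)/\epsilon$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:nonconvex}.
\end{proof}

\begin{rem}
Convexity is also all that is needed. Theorem~\ref{thm:main} remains true when
the functions $a_i^Tx+c_i$ are replaced by arbitrary public continuous convex
functions on $\cP$. Its proof uses their affine form only for the convexity of
$v$, for the minimax theorem in Lemma~\ref{lem:clip}, and for averaging the
points $y_s$ in Lemma~\ref{lem:main}. All three steps hold for convex functions.
\end{rem}

\section{Conclusions}

For convex piecewise affine problems with bounded private offsets, the sampling
dimension determines the number of users that privacy requires at fixed
accuracy, up to logarithmic factors and a constant factor in the accuracy. A
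single method based on private subgradients attains this number on every
problem, under both pure and approximate differential privacy. Our upper and
lower bounds differ by powers of $1/\alpha$, so they are informative when the
target suboptimality is not too small compared with the range of the data.
Whether these powers can be replaced by logarithms for arbitrary slopes remains
open.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:main}}\label{app:main}

\begin{proof}
Fix a round $s$ and condition on the earlier rounds, so that $w=w_s$, $y_s$ and
$p=p_s$ are fixed. Write $\E_s$ for the conditional expectation.

\emph{Part (a).} Draw $I\sim w$ independently of $S$. Then
$\E_s\,w^T\theta_s=\E_s\,u_I(\zeta(S+I))$. The index $I$ and the $k-1$ synthetic
indices form a sample $F$ of $k$ independent draws from $w$, independent of the
real indices. Permuting $F$ changes neither its law nor $\zeta(S+I)$. Hence
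\[
\E_s\,w^T\theta_s=\E_s\,\frac1k\sum_{j\in F}u_j(\zeta(S+I))
\le\E_s\max_{z\in\cC}\hat w_k^Tu(z).
\]
Since $y_s$ minimizes $w^T\ell$, Lemma~\ref{lem:clip} gives
\begin{equation}\label{eq:round}
\E_s\,w_s^T(\ell(y_s)+\theta_s)\le J(k).
\end{equation}
The entries of $\ell(y_s)$ lie in an interval of length $1$, and those of
$\theta_s$ lie in $[-1,1]$. Lemma~\ref{lem:mw} therefore applies with
$g_s=\bar g_s=\ell(y_s)+\theta_s$. With $\bar y=\frac1T\sum_sy_s\in\cP$, we
obtain
\[
v(\bar\theta)\le f(\bar y,\bar\theta)
\le\max_i\frac1T\sum_{s=1}^T(\ell_i(y_s)+\theta_{s,i})
\le\frac1T\sum_{s=1}^Tw_s^T(\ell(y_s)+\theta_s)+\alpha .
\]
Take expectations and use~\eqref{eq:round}.

\emph{Part (b).} Now draw $I\sim p$ independently of $S$. The index $I$ and the
$N-1$ real indices form a sample $R$ of $N$ independent draws from $p$. By the
same symmetry,
\[
\E_s\,p^T\theta_s=\E_s\,\frac1N\sum_{j\in R}u_j(\zeta(S+I)).
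\]
The point $\bar z$ is feasible in~\eqref{eq:zeta}, so
$\sum_{j\in S+I}\big(u_j(\zeta(S+I))-u_j(\bar z)\big)\ge0$. Each of the $k-1$
synthetic indices contributes at most $2$ to this sum. Therefore
\[
\sum_{j\in R}u_j(\zeta(S+I))\ge\sum_{j\in R}u_j(\bar z)-2(k-1).
\]
Dividing by $N\ge2k/\alpha$ and taking expectations gives
$\E_s\,p^T\theta_s\ge p^Tu(\bar z)-\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

\begin{proof}
Let $M'$ be the mechanism of Lemma~\ref{lem:reduce}. Fix $p$, and put
$J_p=h(p)+\E\max_{z\in\cC}\hat p_k^Tu(z)$. We build a random database on which
accuracy forces the output to correlate with the users, and we then bound this
correlation using privacy. The last two steps below are the standard
fingerprinting calculation~\cite{Tar,BUV,DSSUV}.

\emph{The database.} Draw $I_1,\dots,I_k$ from $p$ and
$\varphi_1,\dots,\varphi_k$ uniformly from $(0,\pi/2)$, all independently, and
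set $t_j=\sin^2\varphi_j$. Given these, form sets
$H_1,\dots,H_n\subseteq\{1,\dots,k\}$ by including $j$ in $H_r$ with probability
$t_j$, independently for all $r$ and $j$. For a set $H$, let $\zeta_H$ be the
point~\eqref{eq:zeta} for the multiset $\{I_j\colon j\in H\}$. User $r$ holds the
record $\zeta_{H_r}$. Let $X$ be the output of $M'$ on this database, and define
\[
A_j(\varphi)=\E[\ell_{I_j}(X)\mid\varphi_j=\varphi].
\]
This is a polynomial in $\sin^2\varphi$. Its values at $0$ and $\pi/2$ are the
expectations in the experiments with $t_j=0$ and $t_j=1$.

\emph{The two endpoints.} If $t_j=0$, then no record depends on $I_j$. Thus $X$
is independent of $I_j$, and~\eqref{eq:props} gives
\begin{equation}\label{eq:A0}
A_j(0)\ge h(p).
\end{equation}
Now let $t_j=1$. By~\eqref{eq:props} and the concavity of $u_{I_j}$,
\[
\ell_{I_j}(X)\le f(X,\bar z)-v(\bar z)-\frac1n\sum_{r=1}^nu_{I_j}(\zeta_{H_r}).
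\]
Let $H$ be a uniformly random subset of $\{1,\dots,k\}$, independent of
$I_1,\dots,I_k$. The variables $t_{j'}$ for $j'\ne j$ are independent with mean
$1/2$, so each $H_r$ has the law of $H$ conditioned on $j\in H$. Since $M'$ is
$2\alpha$-accurate,
\begin{equation}\label{eq:A1}
A_j(\pi/2)\le2\alpha-\E[u_{I_j}(\zeta_H)\mid j\in H].
\end{equation}
The set $H$ has the same law as its complement, so
\begin{align*}
\sum_{j=1}^k\E[u_{I_j}(\zeta_H)\mid j\in H]
&=2\,\E\sum_{j\in H}u_{I_j}(\zeta_H)\\
&=\E\Big[\max_{z\in\cC}\sum_{j\in H}u_{I_j}(z)+\max_{z\in\cC}\sum_{j\notin H}u_{I_j}(z)\Big]
\ge k\,\E\max_{z\in\cC}\hat p_k^Tu(z).
\end{align*}
Together with~\eqref{eq:A0} and~\eqref{eq:A1}, this yields
\begin{equation}\label{eq:gap}
\sum_{j=1}^k\big(A_j(0)-A_j(\pi/2)\big)\ge k(J_p-2\alpha).
\end{equation}

\emph{Accuracy forces correlation.} Define
\[
\chi_{rj}=\frac{\mathbb I(j\in H_r)-t_j}{\sqrt{t_j(1-t_j)}},\qquad
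W_r=-\sum_{j=1}^k\chi_{rj}\,\ell_{I_j}(X).
\]
Given all $I_j$ and $\varphi_j$, the variables $\chi_{rj}$ are independent, with
mean $0$ and variance $1$. Since $dt_j/d\varphi_j=2\sqrt{t_j(1-t_j)}$, the
logarithmic derivative in $\varphi_j$ of the probability of $(H_1,\dots,H_n)$ is
$2\sum_r\chi_{rj}$. Hence
\[
A_j'(\varphi)=2\,\E\Big[\ell_{I_j}(X)\sum_{r=1}^n\chi_{rj}\ \Big|\ \varphi_j=\varphi\Big].
\]
Integrate against the density $2/\pi$ of $\varphi_j$, sum over $j$, and
use~\eqref{eq:gap} to obtain
\begin{equation}\label{eq:corr}
\sum_{r=1}^n\E W_r=\frac1\pi\sum_{j=1}^k\big(A_j(0)-A_j(\pi/2)\big)\ge\frac k\pi(J_p-2\alpha).
\end{equation}

\emph{Privacy limits correlation.} Fix $r$. Let $X'$ be the output of $M'$ when
the record of user $r$ is replaced by a fixed point of $\cC$, and let
$W_r'=-\sum_j\chi_{rj}\ell_{I_j}(X')$. Given all $I_j$ and $\varphi_j$, the
output $X'$ is independent of $H_r$. It follows that $\E W_r'=0$ and
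$\E(W_r')^2\le k$. The positive and negative parts of $W_r'$ therefore satisfy
\[
\E(W_r')_+=\E(W_r')_-\le\sqrt k/2 .
\]
Now condition on all $I_j$, $\varphi_j$ and $H_1,\dots,H_n$. Then $W_r$ and
$W_r'$ are the same function of the outputs of $M'$ on two adjacent databases.
This function is bounded in absolute value by $L=\sum_j|\chi_{rj}|$, and
$\E L\le k$. Apply the definition of privacy to its level sets, integrate over
levels in $[0,L]$, and remove the conditioning. This gives
\[
\E(W_r)_+\le e^{\epsilon}\,\E(W_r')_++\delta k,\qquad
\E(W_r)_-\ge e^{-\epsilon}\,\E(W_r')_--\delta k .
\]
Consequently $\E W_r\le\sqrt k\sinh\epsilon+2\delta k$. Substituting
into~\eqref{eq:corr},
\[
J_p\le2\alpha+\frac{\pi n\sinh\epsilon}{\sqrt k}+2\pi\delta n .
\]
For $\epsilon\le1$ we have $\pi\sinh\epsilon\le4\epsilon$. Taking the supremum
over $p$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nonconvex}}\label{app:nonconvex}

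\begin{proof}
Group the coordinates into $s=m/2$ pairs. Let $\cP$ consist of the $2^s$
\emph{transversals}, which have exactly one $1$ in each pair, and the $s$
vectors $x^j$ that are $0$ on pair $j$ and $1$ elsewhere. For $x\in\cP$ and
$z\in[0,1]^m$, we have $f(x,z)=\max\{z_i\colon x_i=0\}$.

Suppose all users hold the same transversal $z$. Then $x=z$ has value $0$, and
every other point of $\cP$ has value $1$. A $\frac12$-accurate mechanism must
output $z$ with probability at least $1/2$. If it is $\epsilon$-differentially
private, then on any fixed database it outputs each transversal with probability
at least $e^{-\epsilon n}/2$. Hence $2^{s-1}\le e^{\epsilon n}$.

For $\delta>0$ we use the propose-test-release method of Dwork and
Lei~\cite{DL}. Let $U_j\ge L_j$ be the two entries of $\bar z$ in pair $j$. The
point $x^j$ has value $U_j$. A best transversal has its $1$ at the larger entry
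of each pair, and its value is $\max_jL_j$. Let $\gamma=\min_jU_j-\max_jL_j$,
which changes by at most $2/n$ between adjacent databases. Draw a Laplace
variable $\xi$ with scale $4/(\epsilon n)$, and set
$\tau=2/n+4\log(1/\delta)/(\epsilon n)$. If $\gamma+\xi>\tau$, output a best
transversal. Otherwise output $x^j$ with probability proportional to
$\exp(-\epsilon nU_j/4)$.

The test and the choice of $j$ are each $(\epsilon/2)$-differentially private.
If $\gamma>2/n$ at $D$, then the best transversal is unique and is the same at
every adjacent database. If $\gamma\le2/n$ at $D$, then the test succeeds there
with probability at most $\delta$. In both cases the inequality defining
$(\epsilon,\delta)$-differential privacy holds.

When the test succeeds, the suboptimality is $\max\{-\gamma,0\}\le|\xi|$. When
it fails, the suboptimality is at most $\tau+|\xi|+U_j-\min_{j'}U_{j'}$. By the
standard utility bound for the exponential mechanism~\cite{MT,HTP}, the expected
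value of $U_j-\min_{j'}U_{j'}$ is at most $4(1+\log s)/(\epsilon n)$. The
expected suboptimality is therefore $O(\log(m/\delta)/(\epsilon n))$.
\end{proof}

\end{document}
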